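\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\JJ}{\mathcal{J}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\Large\bf Excitatory-inhibitory NNLIF networks with refractory periods and constant noise: a sharp uniqueness threshold, eleven steady states and a stability criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Network of Noisy Leaky Integrate and Fire (NNLIF) model is a Fokker-Planck description of a large network of spiking neurons. For two populations (excitatory and inhibitory) with refractory periods and constant diffusion, C\'aceres and Schneider proved that the steady state is unique if the recurrent excitation $b_E^E$ is small enough or the excitatory refractory period is long enough. In the same setting we find the optimal condition: uniqueness holds for all values of the other connectivities and of the inhibitory parameters if and only if $b_E^E$ does not exceed an explicit number. We also show that the number of steady states is bounded by an absolute constant, and that it takes every value from one to eleven. Finally, we give a criterion for local exponential stability that allows any connectivities and delays. It holds for a single inhibitory population without delay, for every strength and refractory period. For two populations without delay between inhibitory neurons, it holds for any given connectivities if the excitatory refractory time is exponentially distributed with a large enough mean.
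\end{abstract}

{\footnotesize
\noindent\emph{2020 Mathematics Subject Classification.} 35K60, 35Q84, 35Q92, 35B35, 92B20.

\noindent\emph{Key words and phrases.} Integrate and fire models; number of steady states; refractory states; transmission delay; linear response; exponential stability.
}

\section{Introduction}

Mean-field models replace a large network of neurons by a few equations for the distribution of their membrane potentials. Their steady states represent asynchronous activity, so the first questions to ask are how many there are and whether they are stable. We address these questions for the NNLIF model \cite{BH,B} with an excitatory and an inhibitory population, refractory states and transmission delays. The mathematical theory is surveyed in \cite{CR}.

Most results concern one population without refractory state. Its steady states were studied in \cite{CCP}. Convergence for small connectivity was proved in \cite{CPSS} and, with delay, in \cite{CRSS}. A spectral stability criterion for general connectivity was given in \cite{CCR}. Two recent preprints \cite{Bh,RF} prove global convergence for every inhibitory strength in the absence of delay, and \cite{RF} also treats a moderately excitatory range. The refractory state was analyzed in \cite{CP}, and two populations in \cite{CS17}.

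The complete system was studied by C\'aceres and Schneider \cite{CS}. For constant diffusion, their Theorem 2.1 states that the number of steady states is odd, and equal to one if $b_E^E$ is small or the refractory period $\tau_E$ is large in comparison with the other parameters. Their computations exhibit up to three steady states. Their Theorems 2.3 and 2.4 give exponential convergence when all the connectivities are small and all the delays vanish. To our knowledge, these are still the best rigorous results on the two questions for the complete system.

\medskip

Our main result, Theorem \ref{th:steady}, improves \cite[Theorem 2.1]{CS} under the same hypotheses.
\begin{itemize}
\item The two sufficient conditions for uniqueness are replaced by one inequality $b_E^E\le b^*$. The number $b^*$ is explicit and depends only on the parameters of an excitatory neuron. For every $b_E^E>b^*$, uniqueness fails for suitable cross connectivities.
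\item The number of steady states has an upper bound that is independent of all the parameters.
\item Every number from $1$ to $11$ occurs, the odd ones on open sets of parameters.
\end{itemize}
The upper bound is very large, and we do not determine the true maximum.

We then turn to stability for connectivities that are not small, a problem left open in \cite{CS}. Theorem \ref{th:one} treats one inhibitory population without delay, with arbitrary strength and refractory period. Theorem \ref{th:two} gives a sufficient condition for two populations, when the delay between inhibitory neurons vanishes and the other three are arbitrary. Both theorems are local estimates for classical solutions. They include the refractory state, which \cite{CCR,Bh,RF} do not, but they give neither global attraction as in \cite{Bh,RF} nor the explicit basin of attraction of \cite{CS}.

Several ideas come from earlier work. Slope conditions for uniqueness are classical for firing rate networks \cite{FT}, and five equilibria already appear in the rate model of \cite{WC}. Sanzeni, Histed and Brunel \cite{SHB} showed, by asymptotic and numerical methods, that strongly coupled integrate and fire networks are most nonlinear at the onset of activity and near saturation, where multiple solutions may occur. Our example uses these two regions and a third one between them. The upper bound is an application of Khovanskii's theorem \cite{K}. The response function of Section \ref{sec:long} is well known \cite{BH,B,LS}; see \cite{FVM} for a spectral theory with refractory period. Integral equations for the boundary flux were used in \cite{BNR,CGGS}, and the study of NNLIF stability through Volterra equations follows \cite{CCR}. The new ingredient for stability is a bound on the phase of the response, valid for every refractory period.

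Section \ref{sec:model} fixes the model. Section \ref{sec:steady} contains the theorems and their proofs, and Section \ref{sec:concl} lists what remains open.

\subsection{The model}\label{sec:model}

Let $V_R<V_F$ be the reset and threshold potentials. For $\alpha=E,I$, the unknowns are the density $\rho_\alpha(v,t)\ge0$ on $(-\infty,V_F]$, the refractory fraction $R_\alpha(t)$ and the firing rate $N_\alpha(t)$. They satisfy
\begin{equation}\label{model}
\left\{
\begin{aligned}
&\partial_t\rho_\alpha+\partial_v[(\mu_\alpha(t)-v)\rho_\alpha]-a_\alpha\partial_v^2\rho_\alpha=M_\alpha(t)\,\delta(v-V_R),
\qquad R_\alpha'=N_\alpha-M_\alpha,\\
&\rho_\alpha(V_F,t)=0,\qquad N_\alpha(t)=-a_\alpha\partial_v\rho_\alpha(V_F,t),\qquad \int_{-\infty}^{V_F}\rho_\alpha\,dv+R_\alpha=1,
\end{aligned}\right.
\end{equation}
with the mean inputs
\[
\mu_\alpha(t)=b_E^\alpha N_E(t-D_E^\alpha)-b_I^\alpha N_I(t-D_I^\alpha)+(b_E^\alpha-b_E^E)\,\nu .
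\]
Throughout the paper, $a_\alpha>0$, $b_i^\alpha>0$, $D_i^\alpha\ge0$ and the external rate $\nu\ge0$ are constants. Given the refractory period $\tau_\alpha>0$, the reset flux follows one of the two laws
\begin{equation}\label{laws}
M_\alpha(t)=R_\alpha(t)/\tau_\alpha\qquad\text{or}\qquad M_\alpha(t)=N_\alpha(t-\tau_\alpha),
\end{equation}
taken from \cite{CP} and \cite{B}, respectively. For the second law it is understood that $R_\alpha(0)=\int_{-\tau_\alpha}^0N_\alpha$. The \emph{one-population model} is \eqref{model} without the index $\alpha$ and with $\mu(t)=bN(t-D)+\nu_{ext}$, where $b,\nu_{ext}\in\R$.

We extend the densities by zero for $v>V_F$. For Lipschitz functions on $\R$ we use the norm
\[
\|p\|=\|p'\|_{L^\infty}+\int_\R(1+|v|)\,|p(v)|\,dv ,
\]
which also controls $\|p\|_{L^\infty}$. Let $\bar D$ be the largest time lag that occurs in the system.

\begin{definition}\label{def}
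A classical solution on $[0,t^*)$, $t^*\le\infty$, is a solution of \eqref{model} with $N_\alpha\in C([-\bar D,t^*))$, $\rho_\alpha\in C([0,t^*);L^1)$ and $\|\rho_\alpha(t)\|$ locally bounded on $[0,t^*)$. The equation for $\rho_\alpha$ is required in the sense of distributions on $\R$, with right-hand side $M_\alpha\delta(v-V_R)-N_\alpha\delta(v-V_F)$.

Given a steady state $(\rho_\alpha^\infty,R_\alpha^\infty,N_\alpha^\infty)$, put
\[
\EE(t)=\sum_\alpha\Big(\|\rho_\alpha(t)-\rho^\infty_\alpha\|+|R_\alpha(t)-R_\alpha^\infty|+\max_{[t-\bar D,t]}|N_\alpha-N_\alpha^\infty|\Big).
\]
The steady state is locally exponentially stable if there are $\epsilon_0,C,\gamma>0$, independent of $t^*$, such that every classical solution with $\EE(0)\le\epsilon_0$ satisfies $\EE(t)\le Ce^{-\gamma t}\EE(0)$ on $[0,t^*)$.
\end{definition}

In particular, the firing rates of such solutions cannot blow up.

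\section{Steady states and long time behavior}\label{sec:steady}

Consider a population with constant input $\mu$, and write $w_F=(V_F-\mu)/\sqrt a$ and $w_R=(V_R-\mu)/\sqrt a$. For both laws \eqref{laws}, integration of the stationary equation gives \cite{CCP,CS}
\[
R=\tau N,\qquad \rho(v)=\frac Na\,e^{-\frac{(v-\mu)^2}{2a}}\int_{\max(v,V_R)}^{V_F}e^{\frac{(w-\mu)^2}{2a}}\,dw .
\]
The total mass is one exactly when $N=\Phi(\mu):=1/(\tau+T(\mu))$, where
\begin{equation}\label{T}
T(\mu)=\int_0^\infty e^{-\frac{as^2}2-s\mu}\,\frac{e^{sV_F}-e^{sV_R}}{s}\,ds=\int_{w_R}^{w_F}U_1(w)\,dw,
\qquad U_1(w)=\int_0^\infty e^{sw-\frac{s^2}2}\,ds .
\end{equation}
The function $T$ is real analytic, $T'<0<T''$, $T(-\infty)=\infty$ and $T(\infty)=T'(\infty)=0$. As $w\to\infty$ we have $U_1(w)\sim\sqrt{2\pi}\,e^{w^2/2}$. Therefore, as $\mu\to-\infty$, $T\sim U_1(w_F)/w_F$ and $-T'\sim U_1(w_F)/\sqrt a$, so that
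\begin{equation}\label{Tasym}
-T'\sim T\sqrt{2\log T/a}.
\end{equation}
Thus $\Phi$ is an increasing analytic diffeomorphism from $\R$ onto $(0,1/\tau)$, with $\Phi'(\pm\infty)=0$. We denote its inverse by $g$, and add an index $\alpha$ when needed.

The steady states of \eqref{model} correspond to the solutions of
\begin{equation}\label{system}
g_E(N_E)=b_E^EN_E-b_I^EN_I,\qquad g_I(N_I)+b_I^IN_I=b_E^IN_E+(b_E^I-b_E^E)\nu .
\end{equation}
As in \cite{CS}, we solve the second equation first. It defines an analytic function $N_I=\mathcal N(N_E)$ with values in $(0,1/\tau_I)$ and $\mathcal N'>0$. The steady states are then the zeros of
\[
\HH(N)=g_E(N)-b_E^EN+b_I^E\mathcal N(N),\qquad 0<N<1/\tau_E .
\]
This function is analytic, tends to $-\infty$ at $0$ and tends to $+\infty$ at $1/\tau_E$. So it has finitely many zeros, and their number counted with multiplicity is odd. We define
\begin{equation}\label{bstar}
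b^*=\min_{\mu\in\R}\ \max\left\{\frac{(\tau_E+T_E(\mu))^2}{|T_E'(\mu)|},\ \mu\,\big(\tau_E+T_E(\mu)\big)\right\}
=\min_{0<N<1/\tau_E}\max\left\{g_E'(N),\frac{g_E(N)}N\right\}.
\end{equation}
The minimum is attained and positive, because $g_E'>0$ and $g_E'\to\infty$ at both ends. It depends only on $V_R$, $V_F$, $a_E$ and $\tau_E$.

\begin{theorem}\label{th:steady}
Consider \eqref{model} with constant $a_\alpha>0$, $b_i^\alpha>0$, $\tau_\alpha>0$, $\nu\ge0$ and any delays.
\begin{enumerate}
\item[(i)] If $b_E^E\le b^*$, there is exactly one steady state, whatever the values of $b_I^E,b_E^I,b_I^I,a_I,\tau_I,\nu$.

If $b_E^E>b^*$, then for any $a_I,\tau_I,\nu$ and $L>0$ there are $b_I^E>0$ and $B>0$ such that the system has at least three steady states whenever $b_I^I\le L$ and $b_E^I\ge B$.

The threshold $b^*$ is strictly increasing in $\tau_E$, and $b^*\sim\tau_E\sqrt{8a_E/\log\tau_E}$ as $\tau_E\to\infty$.
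\item[(ii)] For all values of the parameters there are at most $2^{15}\cdot9^7$ steady states.
\item[(iii)] For each $n\in\{1,2,\dots,11\}$ there are parameters $V_R,V_F,a_\alpha,\tau_\alpha,b_i^\alpha,\nu$ for which the system has exactly $n$ steady states. For odd $n$ this holds on a nonempty open set of parameters.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Put $W(N)=g_E(N)-b_E^EN$. Since $\mathcal N>0$, all the zeros of $\HH$ lie in the open set $\{W<0\}$.

Suppose that $b_E^E\le b^*$. Where $W(N)<0$ we have $g_E(N)/N<b^*$. By \eqref{bstar} this forces $g_E'(N)\ge b^*$, and so $W'(N)\ge0$. Hence $W$ is negative and nondecreasing on each component of $\{W<0\}$, and the left endpoint of a component cannot be a zero of $W$. It follows that $\{W<0\}$ is a single interval, starting at $0$. There $\HH'=W'+b_I^E\mathcal N'>0$, which proves uniqueness.

Suppose that $b_E^E>b^*$. At a minimizer in \eqref{bstar}, $W<0$ and $W'<0$. Thus there are $N_1<N_2$ and $\ell>0$ with $W(N_1)>-\ell>W(N_2)$. Take $b_I^E=\ell\tau_I$. As $b_E^I\to\infty$, the second equation of \eqref{system} gives $\mathcal N(N_j)\to1/\tau_I$, uniformly for $b_I^I\le L$. Eventually $\HH(N_1)>0>\HH(N_2)$, so $\HH$ has at least three zeros.

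In \eqref{bstar} the factor $\mu$ may be replaced by its positive part. The maximum is then seen to be strictly increasing in $\tau_E$ for each $\mu$, and hence so is $b^*$.

For the asymptotics we drop the index $E$. The point $\mu$ at which $T=\tau$ is negative for large $\tau$, and \eqref{Tasym} gives $b^*\le(1+o(1))\,\tau\sqrt{8a/\log\tau}$. For the converse, fix $\eta>0$. By \eqref{Tasym} there is $T_0$ such that $|T'|\le(1+\eta)T\sqrt{2\log T/a}$ when $T\ge T_0$. We bound $(\tau+T)^2/|T'|$ from below in three ranges. If $T\le T_0$, it is at least $c\tau^2$. If $T\ge\tau\log\tau$, it is at least $cT/\sqrt{\log T}\ge c\tau$ for large $\tau$. In between, $(\tau+T)^2\ge4\tau T$ shows that it is at least $(1+\eta)^{-1}\tau\sqrt{8a/\log(\tau\log\tau)}$. This gives the matching lower bound.
\end{proof}

\begin{proof}[Proof of (ii)]
We use Khovanskii's theorem in the following form (\cite{K}, \cite[Theorem 3.1]{GV}). Let $f_1,\dots,f_r$, $r\ge2$, be analytic on $\R^2$. Assume that the partial derivatives of each $f_j$ are polynomials of degree at most $d$ in the coordinates and $f_1,\dots,f_j$. Then two polynomial equations of degrees $d_1,d_2$ in the coordinates and $f_1,\dots,f_r$ have at most
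\[
2^{r(r-1)/2}\,d_1d_2\,(2d+d_1+d_2-1)^r
\]
solutions with nonzero Jacobian.

We take the coordinates $(\mu_E,\mu_I)$ and, for each population, the functions $U_1(w_F)$, $U_1(w_R)$ and $T$. Since $U_1'=1+wU_1$ and $\sqrt a\,T'=U_1(w_R)-U_1(w_F)$, we have $r=6$ and $d=2$. For $\eta\in\R$, the equation $\HH=\eta$ is equivalent to
\[
\mu_E-b_E^E\Phi_E(\mu_E)+b_I^E\Phi_I(\mu_I)=\eta,\qquad
\mu_I-b_E^I\Phi_E(\mu_E)+b_I^I\Phi_I(\mu_I)=(b_E^I-b_E^E)\nu .
\]
The Jacobian of this system at a solution is $\Phi_E'(1+b_I^I\Phi_I')\HH'$. After multiplication by the positive function $(\tau_E+T_E)(\tau_I+T_I)$, both equations have degree $3$. So $\HH-\eta$ has at most $2^{15}9^7$ simple zeros.

By analyticity, for small $\eta>0$ each zero of $\HH$ has on each side a nearby simple solution of $|\HH|=\eta$. There are at most $2\cdot2^{15}9^7$ such solutions, and the bound follows.
\end{proof}

\begin{proof}[Proof of (iii)]
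We make the two curves \eqref{system} almost coincide. Five crossings are created in the limit of no noise and no refractory period. Noise then adds three at low rates, and the refractory periods add three near saturation.

\medskip\noindent\emph{Step 1. Parameters.}
Take $V_F=1-c$ and $V_R=-1-c$, with $c$ given below. Put $x=2N_E$, $y=2N_I$ and $\theta_\alpha=\tau_\alpha/2$. Then $T(\mu)=2G_a(\mu+c)$, where
\begin{equation}\label{G}
G_a(z)=\int_0^\infty e^{-\frac{as^2}2+s(1-z)}\,\frac{1-e^{-2s}}{2s}\,ds .
\end{equation}
Consequently $g(x/2)+c=Z_{a,\theta}(x):=G_a^{-1}(1/x-\theta)$. As an auxiliary device we allow $\theta=0$ and $a=0$ in this formula, with $G_0(z)=\operatorname{arcoth}z$ for $z>1$. Write $Z_\alpha=Z_{a_\alpha,\theta_\alpha}$ and $\phi_\alpha(x)=Z_\alpha(x)-x$.

Let $p=(p_1,\dots,p_5)$ have positive entries and be close to $p^0=(\frac52,\frac52,0,0,0)$. For small $\eps>0$ put $\kappa_1=1-\eps p_1$, $\kappa_2=1-\eps p_2$ and
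\begin{gather*}
b_E^E=2\Big(1+\frac{\kappa_1\kappa_2}\eps+\eps p_5\Big),\qquad b_I^E=\frac{2\kappa_1}\eps,\qquad b_E^I=\frac{2\kappa_2}\eps,\qquad b_I^I=\frac{2(1-\eps)}\eps,\\
c=\kappa_1p_3-\eps p_4,\qquad \nu=\frac{p_3-c}{b_E^I-b_E^E}=\frac{\eps(p_1p_3+p_4)}{2(\kappa_2p_1-1-\eps p_5)} .
\end{gather*}
The four connectivities, $b_E^I-b_E^E$ and $\nu$ are positive. The second equation of \eqref{system} becomes
\begin{equation}\label{y}
y+\eps\phi_I(y)=\kappa_2x+\eps p_3 ,
\end{equation}
whose left-hand side $(1-\eps)y+\eps Z_I(y)$ is strictly increasing. With $y=y(x)$ its solution, the function $H(x)=\HH(x/2)$ has the two expressions
\begin{align}
H(x)&=Z_E(x)-\tfrac12b_E^Ex+\tfrac12b_I^Ey-c\label{H1}\\
&=\phi_E(x)-\kappa_1\phi_I(y)+\eps(p_4-p_5x).\label{H2}
\end{align}
We choose, in this order, $p$, then $\eps$ and $a_E$, then $a_I$, and finally $\theta_E$ and $\theta_I$. The aim is to find points $x_1<\dots<x_{10}$ with
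\begin{equation}\label{signs}
(-1)^{j+1}H(x_j)>0 .
\end{equation}

\medskip\noindent\emph{Step 2. Choice of $p$.}
Let
\[
\phi(x)=Z_{0,0}(x)-x=\coth\frac1x-x=\frac1{3x}-\frac1{45x^3}+\frac2{945x^5}+O(x^{-7})\qquad(x\to\infty)
\]
and $\psi(X)=X^2/(1-X)$. The two limiting profiles of $H$ will be
\begin{align*}
h(x)&=p_1\phi+(p_2x-p_3+\phi)\phi'+p_4-p_5x, && x>0,\\
\tilde h(X)&=p_1\psi+(p_2X+\psi)\psi'-\frac{7X^2}{(1-X)^2}-p_5X, && 0<X<1 .
\end{align*}
For $p=p^0$,
\[
\tilde h(X)=\frac{X^2}{(1-X)^2}\Big[4(1-X)+\frac1{1-X}-\frac92\Big].
\]
The bracket equals $19/90$ at $X=1/10$ and $-1/2$ at $X=1/2$. Hence, for $p$ near $p^0$,
\begin{equation}\label{near}
\tilde h(1/10)>0>\tilde h(1/2),\qquad p_3<1/8 .
\end{equation}
Next, as $x\to\infty$,
\[
(x\phi)'=\frac2{45x^3}-\frac8{945x^5}+O(x^{-7}),\qquad \phi\phi'=-\frac1{9x^3}+\frac4{135x^5}+O(x^{-7}).
\]
So for $p=p^0$ the function $h$ is $h_0=\frac52(x\phi)'+\phi\phi'\sim\frac8{945}x^{-5}$. For
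$p=(\frac52-\eta_1-\eta_3,\ \frac52-\eta_1,\ \eta_2,\ \eta_4,\ \eta_5)$ with all $\eta_j>0$, it is
\[
h=h_0-\eta_1(x\phi)'-\eta_2\phi'-\eta_3\phi+\eta_4-\eta_5x .
\]
At infinity these six terms are equivalent to positive multiples of
\[
x^{-5},\quad -x^{-3},\quad x^{-2},\quad -x^{-1},\quad 1,\quad -x .
\]
Pick $x_3$ with $h_0(x_3)>0$, and add the other five terms one at a time. Each $\eta_j$ is taken so small that \eqref{near} and the signs at the points already chosen are preserved. We then pick $x_{j+3}>x_{j+2}$ so large that the new term determines the sign there. This fixes $p$ and $x_3<\dots<x_8$ with $(-1)^{j+1}h(x_j)>0$.

\medskip\noindent\emph{Step 3. Noise.}
Let $a_E=\eps^{3/2}$ and, for the moment, $a_I=\theta_E=\theta_I=0$. By \eqref{G}, $0\le G_0-G_a\le\frac a2G_0''$ on $(1,\infty)$. Since $G_0'<0$, this gives $\phi_E(x)=\phi(x)+O(\eps^{3/2})$ for fixed $x>0$. Moreover $\phi_I=\phi$, and \eqref{y} gives
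\[
y=x-\eps\,\big(p_2x-p_3+\phi(x)\big)+O(\eps^2).
\]
By \eqref{H2}, $H(x)=\eps h(x)+O(\eps^{3/2})$. So \eqref{signs} holds for $3\le j\le8$ when $\eps$ is small.

Put $x_1=\eps/2$ and $x_2=2\eps$. For $0<a\le1$, formula \eqref{G} yields
\[
G_a(1-\sqrt a)\le \frac{U_1(1)}{\sqrt a},\qquad G_a(3/4)\ge c_0\sqrt a\;e^{1/(4\sqrt a)},
\]
with an absolute constant $c_0>0$. For the first bound use $(1-e^{-2s})/(2s)\le1$. For the second, integrate only over $[a^{-1/2},a^{-1/2}+1]$. With $a=a_E$ and $\eps$ small, the first right-hand side is less than $1/x_2$ and the second is greater than $1/x_1$. Therefore
\[
Z_E(x_2)<1-\eps^{3/4},\qquad Z_E(x_1)>3/4 .
\]
At $x_2$, equation \eqref{y} reads $(1-\eps)y+\eps\coth(1/y)=\eps(2\kappa_2+p_3)$. Its right-hand side exceeds $\eps$, so it has a positive solution, and $y=O(\eps)$. Thus $\phi_I(y)\ge1-O(\eps)$, and \eqref{H2} gives
\[
H(x_2)\le-\eps^{3/4}+O(\eps)<0 .
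\]
At $x_1$, equation \eqref{y} has a solution $y>0$ as soon as $a_I>0$. For every such $a_I$, \eqref{H1} gives
\[
H(x_1)>\tfrac34-\tfrac12b_E^Ex_1-c=\tfrac14-p_3+O(\eps)>0 .
\]

With $\eps$ fixed, let $a_I\downarrow0$. Then $Z_I\to Z_{0,0}$ pointwise. By the monotonicity in \eqref{y}, the values $y(x_j)$, $2\le j\le8$, converge to those for $a_I=0$. By \eqref{H1}, so do the values $H(x_j)$. Hence \eqref{signs} holds for $1\le j\le8$ if $a_I>0$ is small.

\medskip\noindent\emph{Step 4. Refractory periods.}
Let $\theta_E=\delta$ and $\theta_I=\sigma\delta$, where $\sigma=1+7\eps$. By the argument just used, the signs at $x_1,\dots,x_8$ persist for small $\delta>0$. Since $zG_a(z)\to1$ as $z\to\infty$, for $0<Y<1/\sigma$ we have
\[
\delta\,\phi_I(Y/\delta)\longrightarrow\psi_\sigma(Y):=\frac{\sigma Y^2}{1-\sigma Y}\qquad(\delta\to0).
\]
Likewise $\delta\phi_E(X/\delta)\to\psi(X)$ for $0<X<1$. Using the monotonicity in \eqref{y} again, we obtain
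\[
\lim_{\delta\to0}\delta H(X/\delta)=\psi(X)-\kappa_1\psi_\sigma(Y)-\eps p_5X,\qquad\text{where } Y+\eps\psi_\sigma(Y)=\kappa_2X .
\]
This limit does not depend on $a_E$ or $a_I$. We have $Y=X-\eps(p_2X+\psi(X))+O(\eps^2)$ and $\partial_\sigma\psi_\sigma(Y)=Y^2/(1-\sigma Y)^2$, so the limit equals $\eps\tilde h(X)+O(\eps^2)$. By \eqref{near}, if $\eps$ was taken small enough in Step 3, it is positive at $X=1/10$ and negative at $X=1/2$.

For small $\delta$, \eqref{signs} therefore holds also at $x_9=1/(10\delta)$ and $x_{10}=1/(2\delta)$. Since $H\to-\infty$ at $0$ and $H\to+\infty$ at $1/\delta$, there are at least eleven steady states.

\medskip\noindent\emph{Step 5. Exact numbers.}
We now vary $\beta=b_E^E/2$ slightly and allow $c$ to decrease. We keep $a_\alpha$, $\tau_\alpha$ and the other three connectivities, and set $\nu=(p_3-c)/(b_E^I-b_E^E)$, which stays positive. Equation \eqref{y} is unchanged. Thus $H(x)=\Psi(x)-\beta x-c$, with a fixed analytic function $\Psi$ whose derivative tends to $\infty$ at both ends.

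Move $\beta$ to a nearby regular value of $\Psi'$, preserving \eqref{signs}. Then $\Psi-\beta x$ has finitely many critical points $\xi_i(\beta)$, all nondegenerate. The corresponding critical values have the distinct derivatives $-\xi_i$ with respect to $\beta$. After a further small change of $\beta$ they are pairwise distinct.

As $c$ decreases to $-\infty$, the number of zeros of $H$ goes from at least $11$ to $1$. It is constant between critical values, and changes by exactly one when $c$ reaches or leaves a critical value. So it takes all the values $1,\dots,11$. It is odd exactly when $c$ is not critical. In that case all the zeros are simple, and their number is unchanged by small perturbations of all the parameters.
\end{proof}

\begin{remark}
By (iii), the parity statement of \cite[Theorem 2.1]{CS} has to be read with multiplicities. In connection with \cite[Remark 2.2]{CS}, part (i) shows that neither a small $b_I^I$ nor a large $b_E^I$ is by itself sufficient for uniqueness.
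\end{remark}

\subsection{Long time behavior}\label{sec:long}

We first reduce stability to a scalar spectral condition. We then verify this condition for one population and for two.

Let $U_\lambda(x)=e^{x^2/4}\mathsf D_{-\lambda}(-x)$, where $\mathsf D$ is the parabolic cylinder function. For $\lambda=1$ this agrees with \eqref{T}. We use the following classical facts (see, e.g., \cite{BS}). The function $U_\lambda$ is entire in $\lambda$, $U_0=1$, $U_\lambda(x)\sim|x|^{-\lambda}$ as $x\to-\infty$, and
\[
U_\lambda''-xU_\lambda'=\lambda U_\lambda,\qquad U_\lambda'=\lambda U_{\lambda+1}.
\]
The Ornstein-Uhlenbeck process with generator $\partial_x^2-x\partial_x$, started at $y$, has the Gaussian density $P_t(\cdot,y)$ with mean $e^{-t}y$ and variance $1-e^{-2t}$. Let $P_\infty$ be the standard Gaussian density. For $y\le x$ and $\re\lambda>0$,
\begin{equation}\label{green}
\hat P_\lambda(x,y)=\Gamma(\lambda)P_\infty(x)U_\lambda(-x)U_\lambda(y),\qquad \frac{U_\lambda(y)}{U_\lambda(x)}=\mathbb E\,e^{-\lambda S}.
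\end{equation}
Here a hat denotes the Laplace transform in time, and $S$ is the first passage time from $y$ to $x$.

Integration of $(e^{-x^2/2}U_\lambda')'$ and of $(e^{-x^2/2}U_\lambda'\overline{U_\lambda})'$ over $(-\infty,x)$ gives
\begin{align}
U_\lambda'(x)&=\lambda\int_0^\infty e^{sx-s^2/2}\,U_\lambda(x-s)\,ds,\label{id1}\\
U_\lambda'(x)\overline{U_\lambda(x)}&=\int_0^\infty e^{sx-s^2/2}\big(|U_\lambda'|^2+\lambda|U_\lambda|^2\big)(x-s)\,ds.\label{id2}
\end{align}
Let $\Pi=\{\re\lambda\ge0\}$. For $\lambda\in\Pi\setminus\{0\}$, \eqref{id2} shows that $U_\lambda$ has no real zero and that $\ell_\lambda:=U_\lambda'/U_\lambda$ has positive real part. In particular $|U_\lambda|$ is strictly increasing. It also shows that $\im\ell_\lambda>0$ when $\im\lambda>0$.

Let $k$ be the law of the refractory time, so that $\hat k(\lambda)$ is $1/(1+\tau\lambda)$ or $e^{-\tau\lambda}$ for the two choices in \eqref{laws}. For a population with stationary input $\mu$ and rate $N^\infty=\Phi(\mu)$, we define the \emph{response} $\chi$ by
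\[
Q(\lambda)=\frac{U_\lambda(w_F)-\hat k(\lambda)U_\lambda(w_R)}{\lambda},\qquad
\chi(\lambda)=\frac{N^\infty}{\sqrt a}\,\frac{U_{\lambda+1}(w_F)-U_{\lambda+1}(w_R)}{(1+\lambda)\,Q(\lambda)} .
\]
The singularity of $Q$ at $0$ is removable, with $Q(0)=T+\tau$. Since $|\hat k|\le1$ on $\Pi$, the monotonicity of $|U_\lambda|$ shows that $Q$ has no zero in $\Pi$. So $\chi$ is holomorphic near $\Pi$, and $\chi(0)=\Phi'(\mu)>0$.

The characteristic function of a steady state of \eqref{model} is
\[
\Delta(\lambda)=\big(1-b_E^Ee^{-\lambda D_E^E}\chi_E\big)\big(1+b_I^Ie^{-\lambda D_I^I}\chi_I\big)+b_I^Eb_E^I\,e^{-\lambda(D_I^E+D_E^I)}\chi_E\chi_I .
\]
For one population it is $\Delta=1-be^{-\lambda D}\chi$.

\begin{proposition}\label{prop}
For either law \eqref{laws}, the following hold.
\begin{enumerate}
\item[(a)] $\chi(\lambda)\to0$ as $|\lambda|\to\infty$ in $\Pi$, and $\chi$ depends continuously on $\mu$ in the supremum norm on $\Pi$.
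\item[(b)] For any connectivities and delays, a steady state whose characteristic function has no zero in $\Pi$ is locally exponentially stable.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1. Duhamel's formula.}
Fix a population, with stationary input $\mu$, and express its densities in the variable $x=(v-\mu)/\sqrt a$. Let $q,r,n,m,u$ be the deviations of $\rho,R,N,M,\mu(t)$ from their stationary values. On $\R$,
\[
\partial_tq=q''+(xq)'+m\,\delta_{w_R}-n\,\delta_{w_F}-\frac u{\sqrt a}(\rho^\infty+q)' .
\]
Put $\tilde P_t(x,y)=P_t(x,y)-P_\infty(x)$, and use the same letters for the integral operators. Conservation of mass gives $\int q(0)\,dx+\int_0^t(m-n)\,ds=-r(t)$. So Duhamel's formula takes the form
\begin{equation}\label{duhamel}
\begin{aligned}
q(t)={}&-r(t)P_\infty+\tilde P_tq(0)+\int_0^t\big[\tilde P_{t-s}(\cdot,w_R)m(s)-\tilde P_{t-s}(\cdot,w_F)n(s)\big]ds\\
&-\int_0^t\frac{u(s)}{\sqrt a}\,P_{t-s}\big[(\rho^\infty+q(s))'\big]ds .
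\end{aligned}
\end{equation}
Let $*$ denote convolution on $[0,t]$ and put $\bar k(t)=k((t,\infty))$. For both laws,
\begin{equation}\label{mr}
m=k*n+m^0,\qquad r=\bar k*n+r^0,\qquad |m^0(t)|+|r^0(t)|\le C\EE(0)e^{-t/\tau}.
\end{equation}
Let $0<\gamma\le\gamma_0:=\frac12\min_\alpha\min(1,1/\tau_\alpha)$ and $y\in\{w_R,w_F\}$. We have the Gaussian bounds
\begin{equation}\label{gauss}
\begin{gathered}
\|\tilde P_tp\|\le Ce^{-t}\|p\|,\qquad \|P_t[p']\|\le C(1+t^{-1/2})e^{-t}\|p\|,\\
\Big\|\int_0^t\tilde P_{t-s}(\cdot,y)f(s)\,ds\Big\|\le Ce^{-\gamma t}\sup_{0\le s\le t}e^{\gamma s}|f(s)| .
\end{gathered}
\end{equation}
Indeed, $P_t[p']=e^{-t}(P_tp)'$. For times $t\ge1$ one uses
\[
\|\tilde P_t(\cdot,z)\|\le Ce^{-t}(1+|z|),\qquad \|\partial_xP_t(\cdot,z)\|\le C(1+|z|).
\]
For $t\le1$, $P_t$ is a heat kernel up to a bounded dilation, and each derivative costs a factor $t^{-1/2}$. For the derivative in the last bound of \eqref{gauss} one uses
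\[
|\partial_xP_t(x,y)|\le C(|x-y|+t)\,t^{-3/2}e^{-(x-y)^2/(Ct)},\qquad 0<t\le1,
\]
whose integral in $t$ is bounded uniformly in $x$.

\medskip\noindent\emph{Step 2. A Volterra equation.}
Let $\JJ p=-p'-xp$ be the flux, and set
\[
\Lambda p=\lim_{x\downarrow w_F}\JJ p(x)+\int_{w_F}^\infty p\,dx .
\]
Then $|\Lambda p|\le C\|p\|$. Also $\Lambda q(t)=0$, because $q$ vanishes for $x>w_F$. A direct computation gives
\[
\JJ P_t(x,y)=\Big(\frac{x-y}{e^{2t}-1}-\frac y{e^t+1}\Big)P_t(x,y).
\]
The second term is $O(t^{-1/2})$. As $x\downarrow y$, the first converges to $\frac12\delta(t)$; this is the usual jump relation for heat potentials. The kernels
\[
K_F(t)=\Lambda\tilde P_t(\cdot,w_F),\qquad K_R(t)=\Lambda\tilde P_t(\cdot,w_R),\qquad K_2(t)=-a^{-1/2}\Lambda P_t[(\rho^\infty)']
\]
are all bounded by $C(1+t^{-1/2})e^{-t}$. We apply $\Lambda$ to \eqref{duhamel}, and use \eqref{mr} and the continuity of $n$. For $t>0$ this gives
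\begin{equation}\label{volterra}
\tfrac12n+K_1*n-K_2*u=F,\qquad K_1=K_F-K_R*k+(\Lambda P_\infty)\bar k,
\end{equation}
where
\[
F(t)=\Lambda\tilde P_tq(0)+K_R*m^0-(\Lambda P_\infty)r^0-\int_0^t\frac{u(s)}{\sqrt a}\,\Lambda P_{t-s}[q'(s)]\,ds .
\]
Both $e^{\gamma_0t}K_1$ and $e^{\gamma_0t}K_2$ are integrable.

\medskip\noindent\emph{Step 3. Laplace transforms.}
Let $\re\lambda>0$ and $y\le w_F$. On $(w_F,\infty)$ the function $p=\hat P_\lambda(\cdot,y)$ satisfies $\lambda p=-(\JJ p)'$. Therefore $\Lambda p=(1+1/\lambda)\JJ p(w_F^+)$, and \eqref{green} gives
\[
\Lambda\hat P_\lambda(\cdot,y)=A(\lambda)\frac{U_\lambda(y)}\lambda,\qquad A(\lambda):=\Gamma(\lambda+2)P_\infty(w_F)U_{\lambda+1}(-w_F).
\]
The function $A$ has no zero in $\Pi$. By the jump relation,
$\frac12+\hat K_F=\Lambda\hat P_\lambda(\cdot,w_F)-\Lambda P_\infty/\lambda$, whereas $\hat K_R=\Lambda\hat P_\lambda(\cdot,w_R)-\Lambda P_\infty/\lambda$. The transform of $\bar k$ is $(1-\hat k)/\lambda$, so the terms with $\Lambda P_\infty$ cancel in $\hat K_1$.

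An integration by parts gives $\hat K_2=a^{-1/2}A\int U_{\lambda+1}\rho^\infty dx$. Testing the stationary equation with $U_{\lambda+1}$, we find
\[
(1+\lambda)\int U_{\lambda+1}\rho^\infty dx=N^\infty\big(U_{\lambda+1}(w_F)-U_{\lambda+1}(w_R)\big).
\]
Altogether, for $\re\lambda>0$ and by continuity on $\Pi$,
\begin{equation}\label{symbols}
\tfrac12+\hat K_1=AQ,\qquad \hat K_2=AQ\,\chi .
\end{equation}
By the Riemann-Lebesgue lemma, $AQ\to\frac12$ and $\chi\to0$ at infinity in $\Pi$. In particular $|AQ|$ is bounded below on $\Pi$. By dominated convergence, $K_1$ and $K_2$ depend continuously on $\mu$ in $L^1(0,\infty)$. This proves (a).

\medskip\noindent\emph{Step 4. The nonlinear estimate.}
Define
\[
\mathsf n(t)=\EE(0)+\sum_\alpha\max_{0\le s\le t}e^{\gamma s}|n_\alpha(s)|,\qquad
\mathsf q(t)=\sum_\alpha\sup_{0\le s\le t}e^{\gamma s}\|q_\alpha(s)\| .
\]
Insert $u_\alpha(t)=b_E^\alpha n_E(t-D_E^\alpha)-b_I^\alpha n_I(t-D_I^\alpha)$ in \eqref{volterra}, and move the contribution of negative times to the right-hand side. We obtain a system $\frac12\vec n+\mathcal K*\vec n=\vec F$ for $\vec n=(n_E,n_I)$, with $e^{\gamma_0t}\mathcal K\in L^1$. By \eqref{mr} and \eqref{gauss},
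\[
e^{\gamma t}|\vec F(t)|\le C\big(\EE(0)+\mathsf n(t)\mathsf q(t)\big).
\]
By \eqref{symbols}, $\det(\frac12\mathrm{Id}+\hat{\mathcal K})=\Delta\prod_\alpha A_\alpha Q_\alpha$ has no zero in $\Pi$. This determinant is continuous on $\{\re\lambda\ge-\gamma_0\}$ and has a nonzero limit at infinity there. So we can fix $\gamma\in(0,\gamma_0]$ such that it has no zero with $\re\lambda\ge-\gamma$.

The Paley-Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS} states that an integrable matrix kernel $\mathcal L$ with $\det(\mathrm{Id}+\hat{\mathcal L})\ne0$ on $\Pi$ has an integrable resolvent. Applied to $\mathcal L=2e^{\gamma t}\mathcal K$, it gives the first of the inequalities
\[
\mathsf n\le C(\EE(0)+\mathsf n\mathsf q),\qquad \mathsf q\le C(\mathsf n+\mathsf n\mathsf q),
\]
with $C\ge2$ independent of $t$ and $t^*$. The second follows from \eqref{duhamel}--\eqref{gauss}.

As long as $\mathsf n\le1/(4C^2)$, these inequalities imply $\mathsf q\le2C\mathsf n$ and then $\mathsf n\le2C\EE(0)$. The function $\mathsf n$ is continuous and $\mathsf n(0)\le2\EE(0)$. So if $\EE(0)<1/(8C^3)$, both bounds hold on all of $[0,t^*)$. Together with \eqref{mr}, this proves (b). For one population the argument is the same, with a scalar kernel.
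\end{proof}

The next theorem shows that, in the absence of delay, no combination of inhibition and refractory period destabilizes a single population.

\begin{theorem}\label{th:one}
Consider the one-population model with constant diffusion, $D=0$ and either law \eqref{laws}. For all $b\le0$, $\tau>0$, $a>0$ and $\nu_{ext}\in\R$, there is a unique steady state, and it is locally exponentially stable.
\end{theorem}

\begin{proof}
The function $g(N)-bN$ increases from $-\infty$ to $\infty$, which gives existence and uniqueness. By Proposition \ref{prop}, it is enough to prove that for every $\mu\in\R$
\begin{equation}\label{nozero}
1+s\chi(\lambda)\ne0\qquad\text{for all } s\ge0,\ \lambda\in\Pi .
\end{equation}
It suffices to do so on the imaginary axis. Indeed, $\chi$ vanishes at infinity, so by the argument principle the number of zeros in $\Pi$ is then independent of $s$, and there are none for $s=0$. Since $\chi(0)>0$ and $\chi(\bar\lambda)=\overline{\chi(\lambda)}$, we may take $\lambda=i\omega$ with $\omega>0$.

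Put $f_j=U_{\lambda+j}(w_R)/U_{\lambda+j}(w_F)$ for $j=0,1$, so that $0<|f_j|<1$. Then
\begin{equation}\label{factor}
\chi(\lambda)=\frac{N^\infty}{\sqrt a}\;\ell_\lambda(w_F)\;\frac{1-f_1}{1+\lambda}\;\frac1{1-\hat kf_0}.
\end{equation}
All arguments below are principal values. Write $\arg\ell_\lambda(w_F)=\frac\pi2-\zeta$, where $0<\zeta<\frac\pi2$. One determination of the argument of $\chi(\lambda)$ is
\[
\vartheta=\frac\pi2-\zeta+\big[\arg(1-f_1)-\arctan\omega\big]-\arg(1-\hat kf_0).
\]
We show that $|\vartheta|<\pi$, which implies \eqref{nozero}. We use the bound $|\arg(1-z)|\le\arcsin|z|$ for $|z|<1$.

\medskip\noindent\emph{Upper bound.}
By \eqref{green},
\[
\frac{1-f_1}{1+\lambda}=\int_0^\infty e^{-i\omega t}\,e^{-t}\,\mathbb P(S>t)\,dt .
\]
The sine transform of a decreasing integrable function is nonnegative, so this number has nonpositive imaginary part. Its argument is the square bracket in $\vartheta$, which lies in $(-\pi,\pi/2)$ and is therefore at most $0$. Hence $\vartheta<\pi$.

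\medskip\noindent\emph{Lower bound.}
Since $\arctan\omega<\pi/2$ and $|\hat k|\le1$,
\begin{equation}\label{lower}
\vartheta>-\zeta+\arg(1-f_1)-\arcsin|f_0| .
\end{equation}
We have $f_1=|f_1|e^{-i\beta}$ with $\beta=\int_{w_R}^{w_F}\im\ell_{\lambda+1}\,dx>0$. If $\beta\le\pi$, then $\arg(1-f_1)\ge0$ and $\vartheta>-\pi$.

If $\beta>\pi$, consider $J=\lambda U_\lambda\overline{U_\lambda'}$. By \eqref{id2},
\[
J(x)=\int_0^\infty e^{sx-s^2/2}\big(\omega^2|U_\lambda|^2+i\omega|U_\lambda'|^2\big)(x-s)\,ds .
\]
Both $|U_\lambda|$ and $|U_\lambda'|=\omega|U_{\lambda+1}|$ increase, so $\re J$ and $\im J$ are positive and increasing. Also $J'=\lambda|U_\lambda'|^2+J\,\overline{\ell_{\lambda+1}}$. On $[w_R,w_F]$ this gives
\[
\re J'=\re J\,\re\ell_{\lambda+1}+\im J\,\im\ell_{\lambda+1}\ \ge\ \im J(w_R)\,\im\ell_{\lambda+1}.
\]
After integration,
\[
\re J(w_F)\ge\re J(w_R)+\beta\im J(w_R)\ge|J(w_R)| .
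\]
Now $\arg J(w_F)=\zeta$ and $|J(w_R)/J(w_F)|=|f_0||f_1|$. Therefore
\[
\cos\zeta\ge|f_0||f_1|\ge\cos\big(\arccos|f_0|+\arccos|f_1|\big),
\]
that is, $\zeta\le\arccos|f_0|+\arccos|f_1|$. By \eqref{lower},
\[
\vartheta>-\sum_{j=0,1}\big(\arccos|f_j|+\arcsin|f_j|\big)=-\pi .\qedhere
\]
\end{proof}

For two populations, \eqref{nozero} allows us to divide out the inhibitory feedback. It shows that every steady state has a finite gain
\[
\Theta=\sup_{\omega\in\R}\ |\chi_E(i\omega)|\left(b_E^E+b_I^Eb_E^I\left|\frac{\chi_I(i\omega)}{1+b_I^I\chi_I(i\omega)}\right|\right).
\]

\begin{theorem}\label{th:two}
Consider \eqref{model} with constant diffusion, either law \eqref{laws} and $D_I^I=0$. A steady state with $\Theta<1$ is locally exponentially stable for every choice of $D_E^E,D_I^E,D_E^I\ge0$, with constants that may depend on the delays. In each of the following cases the steady state is unique and satisfies $\Theta<1$.
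\begin{enumerate}
\item[(a)] The four connectivities are at most $L$, where $L$ is arbitrary, and $b_E^E+b_I^Eb_E^I$ is small enough in terms of $L,V_R,V_F,a_\alpha,\tau_\alpha,\nu$.
\item[(b)] The four connectivities are arbitrary, $M_E=R_E/\tau_E$, and $\tau_E$ is large enough in terms of $b_i^\alpha,V_R,V_F,a_\alpha,\tau_I,\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\Delta=(1+b_I^I\chi_I)(1-\Omega)$, where
\[
\Omega=\chi_E\Big(b_E^Ee^{-\lambda D_E^E}-b_I^Eb_E^I\,e^{-\lambda(D_I^E+D_E^I)}\frac{\chi_I}{1+b_I^I\chi_I}\Big).
\]
By \eqref{nozero} and Proposition \ref{prop}(a), $\Omega$ is holomorphic near $\Pi$ and vanishes at infinity in $\Pi$. The maximum principle gives $|\Omega|\le\Theta$ on $\Pi$. If $\Theta<1$, then $\Delta$ has no zero in $\Pi$, and Proposition \ref{prop}(b) applies.

In both cases (a) and (b), uniqueness follows from Theorem \ref{th:steady}(i). Since $N_\alpha^\infty<1/\tau_\alpha$, the inputs $\mu_E$ and $\mu_I$ stay in a compact set as the connectivities vary in (a), or as $\tau_E\ge1$ varies in (b). By \eqref{nozero} and Proposition \ref{prop}(a), $\chi_I/(1+b_I^I\chi_I)$ is bounded on $\Pi$, uniformly for $(\mu_I,b_I^I)$ in compact subsets of $\R\times[0,\infty)$.

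In case (a), $\chi_E$ is uniformly bounded too. Hence $\Theta\le C(b_E^E+b_I^Eb_E^I)$.

In case (b) we estimate \eqref{factor} for the excitatory population at $\lambda=i\omega\ne0$. By \eqref{id1} and the monotonicity of $|U_\lambda|$, we have $|\ell_\lambda|\le|\omega|U_1$. Consequently
\[
|1-f_0|\le\int_{w_R}^{w_F}|\ell_\lambda|\,dx\le|\omega|\,T_E(\mu_E).
\]
For $\tau_E\ge T_E(\mu_E)+1$, it follows that
\[
\Big|\frac1{1-\hat kf_0}\Big|=\Big|1+\frac{f_0}{\tau_E\lambda+1-f_0}\Big|\le1+\frac1{|\omega|}.
\]
Using $|1-f_1|\le2$ and $N_E^\infty<1/\tau_E$, we conclude that
\[
|\chi_E(i\omega)|\le\frac{2\sqrt2\;U_1(w_F)}{\tau_E\sqrt{a_E}} .
\]
Thus $\Theta\le C/\tau_E$.
\end{proof}

\begin{remark}
The constant $1$ in the condition $\Theta<1$ is optimal for the absence of zeros of $\Delta$ at all values of the three delays. If $\Theta>1$, the function whose supremum is $\Theta$ equals $1$ at some $\omega>0$. We can choose $D_E^E$ and $D_I^E$ so that both summands of $\Omega(i\omega)$ are positive, and then $\Delta(i\omega)=0$.

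If all four connectivities are small, the restriction $D_I^I=0$ is not needed. In that case $|\Delta-1|<1$ on $\Pi$ for all delays, and Proposition \ref{prop} applies directly.
\end{remark}

\section{Conclusions and open problems}\label{sec:concl}

For the excitatory-inhibitory NNLIF model with refractory periods and constant diffusion, we have found the exact range of recurrent excitation in which the rest of the network cannot create a second steady state. Outside this range the number of steady states stays below an absolute constant, but it can reach eleven (Theorem \ref{th:steady}). When there is no delay between inhibitory neurons, we have also proved local exponential stability in regimes that put no restriction on their connectivity (Theorems \ref{th:one} and \ref{th:two}).

Three questions remain open. The first is whether eleven is the maximum; we do not expect the bound of Theorem \ref{th:steady}(ii) to be close to the truth. The second is how many steady states can be stable at the same time, since we make no claim about the stability of those constructed here. The third is whether the convergence in Theorem \ref{th:one} is global, as it is without refractory state \cite{Bh,RF}.

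\end{document}
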